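\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{A Two-Thirds Law for the Probability Flow ODE with Trained Score Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Huang and Lin bounded the total variation error of the probability flow ODE by $O(\delta^{1/2}+h^p)$, where $\delta$ is the $L^2$ error of a smooth score estimate and $h$ is the step of a $p$-th order Runge--Kutta method. Their experiments with artificial score errors suggested the rate $O(\delta+h^p)$. We study how far these rates can be improved when the score is produced by training. For an infinitely wide ReLU network trained by gradient flow from random initialization, we prove that the error in continuous time has exact order $\delta^{2/3}$. This holds for every compactly supported data distribution in every dimension $d\geq2$. The stochastic sampler with the same score has error $O(\delta)$. If the activation first jumps in its $m$-th derivative, the exact exponent is $2m/(2m+1)$. At the discrete level the two sources of error multiply: for ReLU and $h\asymp\delta^a$ with $0<a<2/3$, every explicit Runge--Kutta method has error at least of order $h^{1/2}\delta^{1/3}$.
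\end{abstract}

\maketitle

\section{Introduction}

A score-based generative model \cite{Ho,Song} corrupts data with Gaussian noise, fits a neural network to the scores of the corrupted distributions, and uses the network to run the corruption backwards. The backward dynamics can be a stochastic differential equation (SDE) or the deterministic probability flow ODE. With the exact score, the two produce the same law.

They respond differently to an inexact score. If $\delta$ is the $L^2$ score error, the SDE has total variation error $O(\delta)$ \cite{ChenSDE}. For the ODE, Huang, Huang and Lin \cite{HHL} proved the bound $O(\delta^{1/2})$ when the learned score has two bounded derivatives, and noted that $k$ derivatives give $O(\delta^{1-1/k})$. Under further smoothness they obtained $O(\delta^{1/2}+h^p)$ for Runge--Kutta methods of order $p$, so that the two errors simply add. Their experiments, which perturb an exact score by artificial errors, showed the better rate $O(\delta+h^p)$. They suggested that the theory might be sharpened accordingly, and named the errors of neural networks as a subject for further study. This leads to our question: \emph{how accurate is the deterministic sampler when the score error is the one that training leaves behind?}

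Other convergence results for the ODE add a Langevin corrector \cite{ChenODE} or assume that the Jacobian of the score is also accurate \cite{LWCC}. The sequel \cite{HHL2} needs only two derivatives at the discrete level, and retains the exponent $1/2$. In the negative direction, \cite{LWCC,LDG} construct score estimates with small error and inaccurate output, and \cite{Cont,Zhou} give further obstructions. These estimates are built by hand and do not tell us what training produces. Training is analyzed in \cite{HRX}, which bounds the $L^2$ error of a wide score network, and in \cite{HTMP}, which computes sampling errors for linear scores and Gaussian data. Closest to our model is \cite{CLL}, which shows that the roughness of a random initialization limits the $L^2$ rate of wide ReLU networks in regression. Our rate for $\delta$ is the population analogue of that phenomenon. To our knowledge, no earlier work determines the total variation error of the ODE for a trained nonlinear network, or separates it from that of the SDE.

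\subsection{Our Contributions}
We consider infinitely wide networks in the kernel regime, with all layers trained.
\begin{itemize}
\item In Theorem \ref{t:main} we prove that the error of the ODE has exact order $\delta^{2/3}$ for ReLU, $\delta^{4/5}$ for ELU, and $\delta^{2m/(2m+1)}$ for an activation of smoothness $m$. The upper and lower bounds agree up to constants, for every compactly supported target. Thus the exponent $1/2$ can be improved for these networks, and the exponent $1$ cannot be reached.
\item In Theorem \ref{t:general} we identify the underlying law. If training has resolved frequencies up to $\omega$, the error is of order $\sqrt\omega\,\delta$. The law persists when the network starts from zero and the randomness comes from label noise.
\item In Theorem \ref{t:discrete} we prove that every explicit Runge--Kutta method, with a step $h$ polynomially between $1/\omega$ and $1$, has error at least of order $\sqrt h\,\omega\delta$. As a consequence, even the bound $O(\delta^{1/2}+h^p)$ fails for trained ReLU networks when $p\geq2$.
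\end{itemize}

The experiments of \cite{HHL} multiply a fixed error field by $\delta$, so the frequency of the error does not change. Training removes low frequencies first \cite{Rahaman}, and its residual oscillates faster as it shrinks. The sampler feels the divergence of the residual, which costs a factor $\omega$. Cancellation along trajectories returns only $\omega^{-1/2}$.

Our proof uses the $L^1$ transport estimate of \cite[Theorem A.3]{HHL} and, like that paper, Gagliardo--Nirenberg interpolation. The gain from averaging is in the spirit of the theory of weak random flows \cite{KP}. The main new ingredient is a commutator estimate that controls spatial derivatives of the residual throughout training.

\subsection{Notations}
\begin{itemize}
\item Domains: $S=T-\tau$, $\Omega=(0,S)\times\R^d$ and $n=d+1$. The unit sphere of $\R^{n+1}$ is $\Sn$.
\item Norms: $\|f\|_\varrho^2=\int_\Omega|f|^2\varrho_t(x)\de x\de t$. For $F$ on $\Sn$, $F_\ell$ is its projection on spherical harmonics of degree $\ell$, and $\|F\|_a^2=\sum_\ell(1+\ell)^{2a}\|F_\ell\|_{L^2}^2$ defines $H^a=H^a(\Sn)$. As in \cite{HHL}, $\TV$ is normalized as the $L^1$ distance.
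\item Derivatives: $\nabla$ and $\partial_i$ act on the space variable only.
\item Constants: $c,C$ may depend on $d,\mu_*,T,\tau$, the architecture, the Runge--Kutta method and the parameter $\zeta$ below. They do not depend on the training time $u$, which is always large, or on $\alpha,\kappa,h$.
\item Order in probability: $Z\gtrsim_\PP Z'$ means that for each $\lambda>0$ there is $c_\lambda>0$ with $\PP(Z\geq c_\lambda Z')\geq1-\lambda$ for all large $u$. We write $Z\asymp_\PP Z'$ if this holds in both directions.
\end{itemize}

\section{Preliminaries}

\subsection{Score-based Generative Model}
Let $X_0\sim\mu_*$, and let $q_t$ be the density of $e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$, with $Z$ an independent standard Gaussian. Fix $0<\tau<T$, and put $\varrho_t=q_{T-t}$ and $s_*(t,x)=\nabla\log\varrho_t(x)$. The flow $\Phi_t$ of $V=x+s_*$ carries $\varrho_0$ to $\varrho_t$.

Given an estimate $s$, write $e=s-s_*$ and $\delta=\|e\|_\varrho$. The probability flow ODE is
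\begin{equation}\label{e:ode}
\partial_t\widehat Y_t=\widehat V(t,\widehat Y_t),\qquad \widehat V=x+s=V+e,\qquad \widehat Y_0\sim\varrho_0,
\end{equation}
and $\widehat\varrho_t$ is the law of $\widehat Y_t$. We start from $\varrho_0$ so that there is no initialization error.

\subsection{Training Dynamics}
A network $F:\Sn\to\R^d$ defines the score $s=JF$, where
\[
(JF)(t,x)=|z|\,F(z/|z|),\qquad z=(1,t,x).
\]
A ReLU network without biases is homogeneous. In that case $JF$ is the ordinary multilayer perceptron with input $(t,x)$ and biases in its first layer.

The denoising score matching loss equals $\frac12\|JF-s_*\|_\varrho^2$ up to a constant \cite{Vincent}. We minimize it by gradient flow, in the neural tangent parametrization with standard Gaussian weights. The infinite-width limit \cite{JGH,Lee} is described by two functions $\Sigma,\Theta$ on $[-1,1]$, which do not depend on $n$. The initial network $G$ has independent centered Gaussian coordinates with covariance $\Sigma(v\cdot v')$, and the tangent kernel is $\Theta(v\cdot v')$. At training time $u$, the network solves
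\begin{equation}\label{e:train}
\partial_uF^u=-J^\dagger(JF^u-s_*-\kappa\xi),\qquad F^0=\alpha G,
\end{equation}
where
\[
(J^\dagger f)(v)=\int_\Omega|z|\,\Theta(v\cdot z/|z|)\,f(t,x)\,\varrho_t(x)\de x\de t .
\]
We take \eqref{e:train} as the definition of the infinitely wide network, and set $s=JF^u$.

\emph{Standard training} is the case $\alpha=1$, $\kappa=0$. More generally, $\alpha\in[0,1]$ scales the initial output, $\kappa\geq0$, and $\xi$ is a white noise on $L^2(\varrho;\R^d)$ independent of $G$. This is the usual Gaussian idealization of regression on $\kappa^{-2}$ noisy labels \cite{BL}. Probabilities and expectations refer to $(G,\xi)$, so $\delta$ and all total variation distances are random variables.

\subsection{Time Integrator}
Let $S/h$ be an integer and $t_i=ih$. An explicit Runge--Kutta method has nodes $c_j\in[0,1]$, weights with $\sum_jb_j=1$, and coefficients $a_{jl}$. With $t_{ij}=t_i+c_jh$, it computes
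\begin{equation}\label{e:RK}
\widetilde Y_{ij}=\widetilde Y_i+h\sum_{l<j}a_{jl}\widehat V(t_{il},\widetilde Y_{il}),\qquad
\widetilde Y_{i+1}=\widetilde Y_i+h\sum_jb_j\widehat V(t_{ij},\widetilde Y_{ij}).
\end{equation}
We denote by $\widetilde\varrho_S$ the law of $\widetilde Y_{S/h}$ when $\widetilde Y_0\sim\varrho_0$.

\section{Main Results}

\begin{assumption}\label{a:data}
The dimension is $d\geq2$, and $\mu_*$ is a compactly supported probability measure.
\end{assumption}

\begin{assumption}\label{a:net}
The network $F$ is fully connected, without biases, and has at least two hidden layers. Its activation is neither even nor odd, and is smooth on $(-\infty,0)$ and $(0,\infty)$ with polynomially bounded derivatives. The lowest derivative that jumps at $0$ has order $m$, where $1\leq m<\infty$.
\end{assumption}

ReLU and leaky ReLU have $m=1$, and the standard ELU has $m=2$. We define
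\[
r=m+\frac d2,\qquad \omega=u^{1/(2r)}=u^{1/(d+2m)}.
\]

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:data} and \ref{a:net}, standard training gives
\[
\delta\asymp_\PP\omega^{-m-1/2},\qquad
\TV(\varrho_S,\widehat\varrho_S)\asymp_\PP\omega^{-m}\asymp_\PP\delta^{\frac{2m}{2m+1}}
\qquad(u\to\infty).
\]
In particular, for ReLU networks $\TV(\varrho_S,\widehat\varrho_S)\asymp_\PP\delta^{2/3}$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item By Girsanov's theorem and Pinsker's inequality, the reverse SDE with the same score has error at most $\sqrt2\,\delta$. To reach accuracy $\epsilon$ with ReLU, the ODE therefore needs training time of order $\epsilon^{-(d+2)}$, while order $\epsilon^{-2(d+2)/3}$ suffices for the SDE.
\item For $m\geq2$, estimate \eqref{e:holder} gives $|\nabla^2s|\leq L$ and $|\nabla s|\leq L(1+|x|)$, with $\E L\leq(\log u)^C$. These imply the averaged derivative bounds of \cite[Remark 3.4]{HHL}. So the linear rate fails for trained scores in the setting of that paper, even if polynomial factors in $L$ are allowed.
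\end{enumerate}
\end{remark}

Theorem \ref{t:main} is the case $\alpha=1$, $\kappa=0$, $\zeta=1/2$ of the following result.

\begin{theorem}\label{t:general}
Suppose that Assumptions \ref{a:data} and \ref{a:net} hold, and fix $\zeta\in(0,1/2]$. Let $\alpha,\kappa$, which may depend on $u$, satisfy
\begin{equation}\label{e:range}
\omega^{-r+\zeta}\leq\eps\leq\omega^{-1-\zeta},\qquad\text{where }\ \eps=\alpha\,\omega^{-m-1/2}+\kappa\,\omega^{n/2}.
\end{equation}
Then $\delta\asymp_\PP\eps$ and $\TV(\varrho_S,\widehat\varrho_S)\asymp_\PP\sqrt\omega\,\delta$.
\end{theorem}

\begin{remark}
The first inequality in \eqref{e:range} makes the random part of the residual dominate its mean. The second keeps its gradient small. Taking $\alpha=0$ and $\kappa=\omega^{-n/2-\beta}$ with $1<\beta<r$ gives an error of order $\delta^{1-1/(2\beta)}$. Depending on the stopping time, training on noisy labels thus realizes every exponent in $(\frac12,1-\frac1{d+2m})$.
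\end{remark}

We next turn to the discretized sampler.

\begin{theorem}\label{t:discrete}
Suppose that Assumptions \ref{a:data} and \ref{a:net} hold. Fix $\zeta\in(0,1/2]$ and a method \eqref{e:RK} of any order. For standard training and steps $\omega^{-1+\zeta}\leq h\leq\omega^{-\zeta}$,
\[
\TV(\varrho_S,\widetilde\varrho_S)\gtrsim_\PP\sqrt h\,\omega\,\delta\asymp_\PP\sqrt h\;\delta^{\frac{2m-1}{2m+1}}.
\]
\end{theorem}

\begin{remark}
Discretization therefore magnifies the error of Theorem \ref{t:main} by at least $\sqrt{h\omega}$, whatever the order $p$. For ReLU, take $h\asymp\omega^{-3/(4p)}$, so that $h^p\asymp_\PP\delta^{1/2}$. The error is then at least of order $\delta^{1/3+1/(4p)}$, which is much larger than $\delta^{1/2}+h^p$ for $p\geq2$. Hence the discrete bounds of \cite{HHL,HHL2}, which assume bounded second derivatives, do not extend to trained ReLU networks.
\end{remark}

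\begin{remark}
Both lower bounds are stable under approximation. Fix $u$, and suppose that random Lipschitz networks converge to $F^u$ in law in $C(\Sn)$. In a Skorokhod coupling their score errors converge, and their output laws converge weakly by Gr\"onwall's inequality. Since $\TV$ is lower semicontinuous, the lower bounds hold for all sufficiently late members of the sequence. We do not prove such a finite-width limit here. See \cite{CLL} for one on bounded domains with finitely many samples.
\end{remark}

\subsection{Proof Outline}
The central quantity is the divergence of the residual integrated along an exact trajectory,
\begin{equation}\label{e:W}
W(y)=\int_0^S(\nabla\cdot e)(t,\Phi_t(y))\de t .
\end{equation}
It is Gaussian for each $y$. Its standard deviation is the supremum of a linear functional over the Cameron--Martin ball of $F^u$.

Training takes place on a weighted slab, so it is not diagonal in spherical harmonics. However, spatial translations preserve the slab and almost commute with the tangent kernel (Appendix \ref{s:prelim}). This yields sharp bounds on spatial derivatives of the elements of the ball (Appendix \ref{s:training}). Interpolation in $d+1$ variables then bounds the main part of $\nabla\cdot e$ by $\omega\eps$. After integrating in time only $d$ variables remain, and the same inequality gives $\sqrt\omega\,\eps$.

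In Appendix \ref{s:score} we correct $\varrho_t$ by a mollified version of this integral, and deduce that the total variation error is $\int|W|\varrho_0$ up to lower order terms. For the lower bound we test against a function supported in a thin tube around a trajectory. If the tube is thinner than $1/\omega$, training has barely changed this function. A Runge--Kutta method sees only $O(1/h)$ points of the tube. In Appendix \ref{s:discrete} we therefore use small bumps at those points, which have smaller norm and give a larger variance.

\section{Conclusion}
For wide networks trained from a random initialization, the probability flow ODE loses exactly half a derivative relative to the score matching loss. This fixes the exponent at $2/3$ for ReLU, and coarse time steps lose more. Our results are asymptotic in the training time at fixed $d$ and $\tau$, and do not address the dependence of the constants on these parameters. We have not proved an upper bound matching Theorem \ref{t:discrete}. Smooth activations and networks that learn features also remain open.

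\appendix

\section{Preliminary Estimates on the Flow and the Kernels}\label{s:prelim}

Since $\mu_*$ has compact support and $\tau>0$, the following hold for $t$ in a neighborhood of $[0,S]$. We have $0<\varrho_t\leq Ce^{-c|x|^2}$ and $|s_*|\leq C(1+|x|)$. The spatial derivatives of $s_*$ of positive order are bounded, being given by cumulants of the posterior law of $X_0$ (cf.\ \cite[Lemma B.3]{HHL}). All derivatives of $s_*$ in $(t,x)$ grow at most polynomially. By Gr\"onwall's inequality, $\nabla\Phi_t$ and its inverse are bounded, and all derivatives of $\Phi$ grow at most polynomially.

In the chart $(t,x)\mapsto z/|z|$, the surface measure is $|z|^{-n-1}\de t\de x$. Hence $J:L^2(\Sn)\to L^2(\varrho)$ is bounded. Write $f^\Phi(t,y)=f(t,\Phi_t(y))$ and $U_y=(0,S)\times B(y,1)$, and let $E_y$ denote any quantity of the form $Ce^{C|y|}$. Then
\begin{equation}\label{e:local}
\|(JF)^\Phi\|_{H^a(U_y)}\leq E_y\|F\|_a\quad(0\leq a\leq2r),\qquad
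\|f^\Phi\|_{L^2(U_y)}\leq E_y\,\varrho_0(y)^{-1/2}\|f\|_\varrho .
\end{equation}
The first bound is the chain rule for integer $a$, and follows by interpolation otherwise. The second follows from $\|f\|_\varrho^2=\iint|f^\Phi|^2\varrho_0\de y\de t$ and $|\nabla\log\varrho_0|\leq C(1+|y|)$.

On a fixed bounded Lipschitz domain in $\R^k$, we use the Gagliardo--Nirenberg inequalities
\begin{equation}\label{e:GN}
\begin{aligned}
\|g\|_{H^{a'}}&\leq C\|g\|_{L^2}^{1-a'/a}\|g\|_{H^a}^{a'/a}&&(0\leq a'\leq a),\\
\|g\|_{L^\infty}&\leq C\|g\|_{L^2}^{1-k/(2a)}\|g\|_{H^a}^{k/(2a)}&&(a>k/2).
\end{aligned}
\end{equation}
The time integral $I_tg=\int_0^tg(t',\cdot)\de t'$ maps $H^a(U_y)$ boundedly to $H^a(B(y,1))$, uniformly in $t$ and $y$.

\begin{lemma}\label{l:gauss}
Let $F=\sum_jg_jF_j$, with independent standard normal $g_j$. Suppose that the set $\cC=\{\sum_jx_jF_j:\sum_jx_j^2\leq1\}$ lies in the ball of radius $K$ of $H^a$. For $0\leq\vartheta<a-n/2$, the series converges in $L^2(\PP;C^\vartheta)$ and $\E\|F\|_{C^\vartheta}\leq CK$. If $\cL$ is a continuous linear functional on $C^\vartheta$, then $\cL(F)$ has standard deviation $\sup_\cC|\cL|$.
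\end{lemma}

\begin{proof}
Choose $\vartheta<\vartheta'<a-n/2$. Point values of $(1-\Delta)^{\vartheta'/2}$ are uniformly bounded functionals on $H^a$, so $\sum_j|(1-\Delta)^{\vartheta'/2}F_j|^2\leq CK^2$ pointwise. Gaussian moments and dominated convergence give convergence in $L^p(\PP;W^{\vartheta',p})$, with norm at most $C_pK$. Take $p$ large and apply Sobolev embedding. Finally, the variance of $\cL(F)$ is $\sum_j\cL(F_j)^2=\sup_\cC\cL^2$.
\end{proof}

Let $\nu_\ell$ and $\theta_\ell$ be the eigenvalues of the kernels $\Sigma$ and $\Theta$ on harmonics of degree $\ell$. We use the main theorem of Holzm\"uller and Sch\"olpple \cite{HS}, which extends the ReLU case of \cite{BB}. Under Assumption \ref{a:net}, on the sphere $\Sn$ of any dimension $n\geq1$ and for all $\ell\geq0$,
\begin{equation}\label{e:eig}
\nu_\ell\asymp(1+\ell)^{-n-2m-1},\qquad\theta_\ell\asymp(1+\ell)^{-n-2m+1}.
\end{equation}
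For $n=d+1$ the exponents are $-2r-2$ and $-2r$. Note that $r-n/2=m-1/2>0$ and $r\geq2$.

\begin{lemma}\label{l:eig}
We have $|\theta_{\ell+2}-\theta_\ell|\leq C\theta_\ell/(1+\ell)$.
\end{lemma}

\begin{proof}
Let $P^{(n)}_\ell$ be the Gegenbauer polynomial of $\Sn$, normalized by $P_\ell^{(n)}(1)=1$. The Funk--Hecke formula gives $\theta_\ell^{(n)}=c_n\int_{-1}^1\Theta(x)P^{(n)}_\ell(x)(1-x^2)^{(n-2)/2}\de x$. The classical contiguous relation
\[
P^{(n)}_\ell-P^{(n)}_{\ell+2}=\frac{2\ell+n+1}{n}\,(1-x^2)\,P^{(n+2)}_\ell
\]
shows that $\theta^{(n)}_\ell-\theta^{(n)}_{\ell+2}=c_n'(2\ell+n+1)\theta^{(n+2)}_\ell$. Apply \eqref{e:eig} on $\mathbb S^{n+2}$ and on $\Sn$.
\end{proof}

Let $M$ be the integral operator of $\Theta$ on $L^2(\Sn)$, and let $J^*$ be the $L^2$ adjoint of $J$. Then $J^\dagger=MJ^*$ is bounded from $L^2(\varrho)$ to $H^{2r}$. Thus $A=J^\dagger J$ is bounded on $H^a$ for $0\leq a\leq2r$. Give $H^r$ the equivalent inner product $\langle F,M^{-1}F'\rangle_{L^2}$. With this choice $J^\dagger$ is the adjoint of $J:H^r\to L^2(\varrho)$, so $A$ is self-adjoint and nonnegative on $H^r$.

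Extend functions on $\Sn$ homogeneously of degree one to $\R^{n+1}\setminus\{0\}$, with coordinates $(z_0,z_1,x)$. The operator $X_i=z_0\partial_{x_i}$ preserves this homogeneity. It defines a first order operator with smooth coefficients on $\Sn$, and $JX_i=\partial_iJ$.

\begin{lemma}\label{l:comm}
There are a bounded operator $\cR$ on $H^r$ and a function $\mathfrak a$ on $\Omega$, with $|\mathfrak a|\leq C(1+|x|)$, such that
\[
X_iAF=AX_iF+J^\dagger(\mathfrak a\,JF)+\cR AF\qquad(F\in H^{r+1}).
\]
\end{lemma}

\begin{proof}
If $Y$ is a homogeneous harmonic polynomial of degree $\ell$, then $X_iY=z_0\partial_{x_i}Y+(1-\ell)z_0x_iY$ on $\Sn$. Multiplication by a coordinate changes the harmonic degree by $\pm1$. So $X_i$ maps degree $\ell$ into degrees $\ell'\in\{\ell-2,\ell,\ell+2\}$, with norm $O(1+\ell)$. The blocks of $\cR=X_i-MX_iM^{-1}$ are those of $X_i$ multiplied by $1-\theta_{\ell'}/\theta_\ell$. They are uniformly bounded by Lemma \ref{l:eig}. Hence $\cR$ is bounded on $H^r$, and $X_iM=MX_i+\cR M$.

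The $L^2(\Sn)$ adjoint of $X_i$ is $-X_i+\mathfrak c$, for a smooth function $\mathfrak c$. Set $\mathfrak a=\partial_i\log\varrho_t+\mathfrak c(z/|z|)$ and $f=JF$. For smooth $\phi$, integration by parts in $x_i\in\R$ gives
\[
\langle X_iJ^*f,\phi\rangle=\langle f,-\partial_iJ\phi+\mathfrak cJ\phi\rangle_\varrho=\langle\partial_if+\mathfrak af,J\phi\rangle_\varrho .
\]
Thus $X_iJ^*JF=J^*(JX_iF+\mathfrak aJF)$. Combining the two identities proves the lemma.
\end{proof}

\section{Estimates along Training}\label{s:training}

Operators act coordinatewise on vector-valued functions. Since $A=J^\dagger J$ is bounded and nonnegative on $H^r$, the spectral theorem gives, for $v\geq0$,
\begin{equation}\label{e:spec}
\begin{gathered}
\|e^{-vA}\|_{r\to r}\leq C,\qquad
\|Je^{-vA}\|_{r\to\varrho}+\|e^{-vA}J^\dagger\|_{\varrho\to r}\leq C(1+v)^{-1/2},\\
\|Ae^{-vA}\|_{r\to r}+\|Je^{-vA}J^\dagger\|_{\varrho\to\varrho}\leq C(1+v)^{-1}.
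\end{gathered}
\end{equation}
Let $Q=\int_0^ue^{-vA}J^\dagger\de v=J^\dagger\int_0^ue^{-vJJ^\dagger}\de v$. Then $QJ=1-e^{-uA}$ and $JQ=1-e^{-uJJ^\dagger}$. Recalling that $u=\omega^{2r}$, we have
\begin{equation}\label{e:Q}
\|JQf\|_\varrho\leq\|f\|_\varrho,\qquad\|Qf\|_a\leq C\omega^a\|f\|_\varrho\quad(r\leq a\leq2r).
\end{equation}
The cases $a=r$ and $a=2r$ follow from the two formulas for $Q$, and the others by interpolation. The solution of \eqref{e:train} is
\[
F^u=Qs_*+\alpha e^{-uA}G+\kappa Q\xi .
\]
The coordinates of $F^u-Qs_*$ are independent series as in Lemma \ref{l:gauss}, with
\begin{equation}\label{e:ball}
\cC=\Big\{\alpha e^{-uA}\phi+\kappa Qf:\ \sum_\ell\nu_\ell^{-1}\|\phi_\ell\|_0^2+\|f\|_\varrho^2\leq1\Big\}.
\end{equation}
By \eqref{e:eig}, the sum here is comparable to $\|\phi\|_{r+1}^2$. So $\cC$ is bounded in $H^{r+1}$, and $F^u\in C^1(\Sn)$ almost surely. By homogeneity, $s$ is $C^1$ with bounded gradient. In particular \eqref{e:ode} has a global $C^1$ flow.

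The next lemma is the key estimate.

\begin{lemma}\label{l:key}
For $\phi\in H^{r+1}$,
\[
\|X_ie^{-uA}\phi\|_r+\omega^r\|\partial_iJe^{-uA}\phi\|_\varrho\leq C\big(\|\phi\|_{r+1}+(\log u)^2\|\phi\|_r\big).
\]
\end{lemma}

\begin{proof}
Put $\phi_v=e^{-vA}\phi$. By Lemma \ref{l:comm} and Duhamel's formula,
\[
X_i\phi_u=e^{-uA}X_i\phi-D,\qquad D=\int_0^ue^{-(u-v)A}\big[J^\dagger(\mathfrak aJ\phi_v)+\cR A\phi_v\big]\de v .
\]
The first term contributes at most $C\|\phi\|_{r+1}$, by \eqref{e:spec}. To bound $\mathfrak aJ\phi_v$, split $\Omega$ at $|x|=C\sqrt{\log u}$. On the inner part use \eqref{e:spec}. On the outer part use $\|\phi_v\|_{L^\infty}\leq C\|\phi\|_r$ and the Gaussian tail of $\varrho_t$. This gives
\[
\|\mathfrak aJ\phi_v\|_\varrho\leq C\sqrt{\log u}\,(1+v)^{-1/2}\|\phi\|_r\qquad(v\leq u).
\]
Applying \eqref{e:spec} again,
\begin{align*}
\|D\|_r&\leq C\|\phi\|_r\int_0^u\Big[\frac{\sqrt{\log u}}{\sqrt{(1+u-v)(1+v)}}+\frac1{1+v}\Big]\de v\leq C\log u\,\|\phi\|_r,\\
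\|JD\|_\varrho&\leq C\|\phi\|_r\int_0^u\Big[\frac{\sqrt{\log u}}{(1+u-v)\sqrt{1+v}}+\frac1{(1+v)\sqrt{1+u-v}}\Big]\de v\leq C\frac{(\log u)^{3/2}}{\sqrt u}\|\phi\|_r .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{l:bias}
The mean residual $\bar e=JQs_*-s_*$ satisfies $\|\bar e\|_\varrho+\|\nabla\bar e\|_\varrho\leq\omega^{-r}(\log u)^C$. Moreover, $\|Qs_*\|_r+\|X_iQs_*\|_r\leq(\log u)^C$.
\end{lemma}

\begin{proof}
Cut off $s_*$ smoothly at $|x|\asymp C\sqrt{\log u}$, and slightly outside $[0,S]$ in time. This gives $s_*=J\phi_*+f_*$ on $\Omega$, with $\|\phi_*\|_{r+1}\leq(\log u)^C$ and $\|f_*\|_\varrho+\|\nabla f_*\|_\varrho\leq u^{-1}$. Then
\[
Qs_*=\phi_*-e^{-uA}\phi_*+Qf_*,\qquad\bar e=-Je^{-uA}\phi_*+JQf_*-f_* .
\]
The terms containing $\phi_*$ are bounded by \eqref{e:spec} and Lemma \ref{l:key}. For the others, \eqref{e:Q} gives $\|Qf_*\|_r\leq C\omega^{-r}$ and $\|Qf_*\|_{r+1}\leq C$.
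\end{proof}

For standard training, Lemmas \ref{l:gauss}, \ref{l:key} and \ref{l:bias} imply
\begin{equation}\label{e:holder}
\E\|F^u\|_{L^\infty}+\E\|X_iF^u\|_{C^\vartheta}\leq(\log u)^C\qquad(\vartheta<m-1/2).
\end{equation}

\begin{lemma}\label{l:delta}
Under \eqref{e:range}, $\E\delta^2\leq C\eps^2$.
\end{lemma}

\begin{proof}
The mean is handled by Lemma \ref{l:bias}. There are $O((1+\ell)^{n-1})$ harmonics of degree $\ell$. Split $G$ at degree $\omega$. Use \eqref{e:spec} for the low part, and $Je^{-uA}=e^{-uJJ^\dagger}J$ for the high part. Since $n\geq3$,
\[
\E\|Je^{-uA}G\|_\varrho^2\leq C\omega^{-2r}\sum_{\ell\leq\omega}(1+\ell)^{n-3}+C\sum_{\ell>\omega}\ell^{n-2r-3}\leq C\omega^{-2m-1}.
\]
The ordered eigenvalues of $JJ^\dagger=JMJ^*$ are at most $\|J\|^2$ times those of $M$. Therefore
\[
\E\|JQ\xi\|_\varrho^2=d\operatorname{tr}(1-e^{-uJJ^\dagger})^2\leq C\sum_\ell(1+\ell)^{n-1}\min(1,u\theta_\ell)\leq C\omega^n.\qedhere
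\]
\end{proof}

\section{Score Estimation Error}\label{s:score}

In this section we assume \eqref{e:range} and prove Theorem \ref{t:general}.

\subsection{Upper Bound}
Write $G=G^\flat+G^\sharp$, where $G^\flat$ contains the degrees $\ell\leq\omega^{1/(2n)}$. Decompose $e=e^\flat+e^\sharp$, with
\[
e^\flat=\bar e+\alpha Je^{-uA}G^\flat,\qquad e^\sharp=J(\alpha e^{-uA}G^\sharp+\kappa Q\xi).
\]
Since $\E\|G^\flat\|_{r+1}^2\leq C\omega^{1/2}$, Lemmas \ref{l:key} and \ref{l:bias} give
\begin{equation}\label{e:flat}
\big(\E\|\nabla\cdot e^\flat\|_\varrho^2\big)^{1/2}\leq\omega^{1/4-r}(\log u)^C\leq C\omega^{1/4}\eps .
\end{equation}
Let $\gamma=(\nabla\cdot e^\sharp)^\Phi$, and let $\gamma^\eta$ be its standard mollification in $y$ at scale $\eta=\omega^{-4m-2}$. Define the weight $\Gamma(y)=E_y\,\varrho_0(y)^{-m/(2r)}$. As $m<r$, we have $\int\Gamma^2\varrho_0<\infty$, whatever the constant in $E_y$.

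\begin{lemma}\label{l:var}
At every $(t,y)\in\Omega$,
\begin{align*}
\|\gamma\|_{L^2(\PP)}&\leq\Gamma\,\omega\eps,&\|\gamma-\gamma^\eta\|_{L^2(\PP)}&\leq\Gamma\,\eps,\\
\|I_t\gamma^\eta\|_{L^2(\PP)}&\leq\Gamma\sqrt\omega\,\eps,&\|\nabla I_t\gamma^\eta\|_{L^2(\PP)}&\leq\Gamma\,\omega^{(3+\zeta)/2}\eps .
\end{align*}
\end{lemma}

\begin{proof}
By Lemma \ref{l:gauss}, it suffices to prove the corresponding pointwise bounds for $g=(\partial_iJF)^\Phi$. Here $F=\alpha e^{-uA}\phi+\kappa Qf\in\cC$, and $\phi$ contains only degrees above $\omega^{1/(2n)}$. For such $\phi$ we have $\|\phi\|_r\leq C\omega^{-1/(2n)}$, so the right side in Lemma \ref{l:key} is bounded.

For the noise term, \eqref{e:Q} gives $\|X_iQf\|_r\leq C\omega^{r+1}$. Interpolating between $L^2$ and $H^r$, with \eqref{e:local} and \eqref{e:Q}, gives $\|(JQf)^\Phi\|_{H^1(U_y)}\leq E_y\varrho_0(y)^{-1/2}\omega$. Put $K=\alpha+\kappa\omega^{r+1}=\omega^{m+1/2}\eps$. We obtain
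\[
\|g\|_{H^r(U_y)}\leq E_yK,\qquad\|g\|_{L^2(U_y)}\leq E_y\,\varrho_0(y)^{-1/2}\omega^{-r}K .
\]
The same bounds hold for $I_tg$ on $B(y,1)$. Apply \eqref{e:GN} to $g$ with $k=n$, and to $I_tg$ with $k=d$:
\[
\|g\|_{L^\infty}\leq\Gamma K\omega^{1/2-m},\qquad\|I_tg\|_{L^\infty}\leq\Gamma K\omega^{-m},\qquad\|I_tg\|_{H^{1+d/2}}\leq\Gamma K\omega^{1-m}.
\]
The first two are the claimed bounds on $\gamma$ and $I_t\gamma^\eta$. Since $H^r(U_y)\subset C^{1/4}$, we also have $|g-g^\eta|\leq E_yK\eta^{1/4}=E_y\eps$ at $(t,y)$. Finally, let $\iota=\zeta/(8m+4)$, so that $\eta^{-\iota}=\omega^{\zeta/2}$. The embedding $H^{1+d/2}\subset C^{1-\iota}$ in dimension $d$ gives
\[
|\nabla I_tg^\eta(y)|\leq C\eta^{-\iota}\|I_tg\|_{C^{1-\iota}}\leq\Gamma\,\omega^{(3+\zeta)/2}\eps.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:linear}
With $W$ as in \eqref{e:W},
\[
\E\Big|\TV(\varrho_S,\widehat\varrho_S)-\int|W|\varrho_0\Big|\leq C\omega^{(1-\zeta)/2}\eps,\qquad\E\int|W|\varrho_0\leq C\sqrt\omega\,\eps .
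\]
\end{proposition}

\begin{proof}
Define $w$ by $w^\Phi(t,\cdot)=I_t\gamma^\eta$. Set $\pi_t=\varrho_t(1-w)$ and $f=\partial_t\pi+\nabla\cdot(\widehat V\pi)$. The function $\pi$ is $C^1$, and $\pi_0=\varrho_0$. We use the characteristic argument of \cite[Theorem A.3]{HHL}. If $\widehat\Phi_t$ is the flow of $\widehat V$, Liouville's formula gives
\[
\partial_t\big[\pi_t(\widehat\Phi_t)\det\nabla\widehat\Phi_t\big]=f(t,\widehat\Phi_t)\det\nabla\widehat\Phi_t,\qquad\widehat\varrho_t(\widehat\Phi_t)\det\nabla\widehat\Phi_t=\varrho_0 .
\]
Hence $\|\pi_S-\widehat\varrho_S\|_{L^1}\leq\int_\Omega|f|$. Using $\partial_t\varrho+\nabla\cdot(V\varrho)=0$, we compute
\[
\frac f\varrho=\big[\nabla\cdot e^\sharp-(\partial_t+V\cdot\nabla)w\big]-w\,\nabla\cdot e^\sharp+(1-w)(\nabla\cdot e^\flat+e\cdot s_*)-e\cdot\nabla w .
\]
In the coordinates $(t,y)$, the bracket equals $\gamma-\gamma^\eta$. Apply Cauchy--Schwarz in $L^2(\PP\otimes\varrho)$, with Lemma \ref{l:delta}, \eqref{e:flat} and Lemma \ref{l:var}. The expected $L^1(\varrho)$ norms of the four terms are at most a constant times
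\[
\eps,\qquad\omega^{3/2}\eps^2,\qquad\omega^{1/4}\eps,\qquad\omega^{(3+\zeta)/2}\eps^2 .
\]
Since $\eps\leq\omega^{-1-\zeta}$ and $\zeta\leq1/2$, each is at most $\omega^{(1-\zeta)/2}\eps$.

Next, $\|\pi_S-\varrho_S\|_{L^1}=\int|I_S\gamma^\eta|\varrho_0$, whose mean is at most $C\sqrt\omega\,\eps$ by Lemma \ref{l:var}. Finally, $\E\int|W-I_S\gamma^\eta|\varrho_0\leq C\omega^{1/4}\eps$ by \eqref{e:flat} and Lemma \ref{l:var}. Both claims follow from the triangle inequality.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{l:lower}
Uniformly for $t\in(0,S)$ and $|y|\leq1$, the first coordinate of $e^\Phi(t,y)$ has standard deviation at least $c\eps$, and $W(y)$ has standard deviation at least $c\sqrt\omega\,\eps$.
\end{lemma}

\begin{proof}
We treat two functionals, each with an exponent $k$:
\[
\text{(a)}\ \ \cL(F)=(JF)^\Phi(t,y),\ \ k=\frac n2;\qquad\text{(b)}\ \ \cL(F)=I_S(\partial_1JF)^\Phi(y),\ \ k=1+\frac d2 .
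\]
The coordinates of $F^u$ are independent. By Lemma \ref{l:gauss}, it is enough to show in both cases that
\begin{equation}\label{e:goal}
\sup_\cC|\cL|\geq c\max\big(\alpha\,\omega^{k-r-1},\ \kappa\,\omega^k\big).
\end{equation}
By \eqref{e:local} and \eqref{e:GN}, both functionals satisfy
\begin{equation}\label{e:Lbound}
|\cL(F)|\leq C\|JF\|_\varrho^{1-k/(2r)}\|F\|_{2r}^{k/(2r)}.
\end{equation}
In case (b), apply the $L^\infty$ inequality in $d$ variables with $a=2r-1$, and then interpolate $\|(JF)^\Phi\|_{H^1}$ between $L^2$ and $H^{2r}$.

For $N\geq1$, define a smooth function $\phi$ on $\Sn$, supported in the hemisphere $z_0>0$, by
\[
J\phi(t',x)=
\begin{cases}
N^{n/2}\,\psi\big(N(t'-t),N(x-\Phi_t(y))\big)&\text{in case (a)},\\
S^{-1}N^{d/2}\,\chi(t')\,\psi\big(N(x-\Phi_{t'}(y))\big)&\text{in case (b)}.
\end{cases}
\]
Here $\psi$ is smooth and compactly supported, with $\psi(0)=1$ in (a) and $\partial_1\psi(0)=1$ in (b). The cutoff $\chi$ equals $1$ on $[0,S]$ and is supported in a small fixed neighborhood of it. In both cases,
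\[
\cL(\phi)=N^k,\qquad\|\phi\|_a\leq CN^a\quad(0\leq a\leq2r),\qquad\phi=e^{-uA}\phi+QJ\phi .
\]

First take $N=\Lambda\omega$. By \eqref{e:Q} and \eqref{e:Lbound}, $|\cL(QJ\phi)|\leq C\omega^k$. For a large constant $\Lambda$, it follows that $\cL(e^{-uA}\phi)\geq N^k/2$. Since $cN^{-r-1}\alpha e^{-uA}\phi\in\cC$, this gives the first term of \eqref{e:goal}.

Now take $N=\omega/\Lambda$, and use \eqref{e:GN} with $a=r$. In case (a), \eqref{e:spec} gives
\[
|\cL(e^{-uA}\phi)|\leq C\omega^{n/2-r}N^r=C\Lambda^{1/2-m}N^k .
\]
In case (b), since $N\geq(\log u)^2$ for large $u$, Lemma \ref{l:key} gives
\[
|\cL(e^{-uA}\phi)|\leq C\omega^{-m}N^{r+1}=C\Lambda^{-m}N^k .
\]
For large $\Lambda$ we get $\cL(QJ\phi)\geq N^k/2$. Since $c\kappa QJ\phi\in\cC$, this gives the second term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
The upper bounds follow from Lemma \ref{l:delta}, Proposition \ref{p:linear} and Markov's inequality. A Gaussian variable $Z$ with any mean and with standard deviation at least $\sigma$ satisfies $\PP(|Z|\leq\lambda\sigma)\leq\lambda$. Combine this with Lemma \ref{l:lower}, Fubini's theorem and Markov's inequality. With probability at least $1-2\lambda$, we find that $|W|\geq c\lambda\sqrt\omega\,\eps$ on half the volume of $B(0,1)$. Thus $\int|W|\varrho_0\gtrsim_\PP\sqrt\omega\,\eps$, and Proposition \ref{p:linear} transfers this bound to $\TV(\varrho_S,\widehat\varrho_S)$. The same argument for $e^\Phi$ on $U_0$ gives $\delta\gtrsim_\PP\eps$.
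\end{proof}

\section{Discretization Error}\label{s:discrete}

We prove Theorem \ref{t:discrete}. Here $\alpha=1$, $\kappa=0$ and $\eps=\omega^{-m-1/2}$. Put $\sigma=\sqrt h\,\omega\eps$.

Start \eqref{e:RK} at a point $y\in B(0,1)$. Let $Y_i,Y_{ij}$ be the deterministic iterates and stages obtained with $V$ in place of $\widehat V$, and write $z_{ij}=(t_{ij},Y_{ij})$. Choose a constant $R$ such that all $Y_i,Y_{ij}$ lie in $B(0,R-1)$, and set $U=(0,S)\times B(0,R+2)$. We write $Z\prec a$, or $Z=O_\prec(a)$, if $\PP(|Z|>\omega^\iota a)\to0$ for every $\iota>0$, uniformly in $y$. The discrete analogue of \eqref{e:W} is the Gaussian variable
\[
W_h(y)=h\sum_{i,j}b_j\,(\nabla\cdot e)(z_{ij}).
\]

\begin{lemma}\label{l:apriori}
For $\vartheta<m-1/2$, we have $\|\nabla e\|_{C^\vartheta(U)}\prec1$. Moreover,
\[
\sup_U|\nabla e|\prec\omega\eps,\qquad\max_{i,j}|e(z_{ij})|\prec\eps,\qquad\max_k\Big|h\sum_{i<k}\sum_jb_je(z_{ij})\Big|\prec\sqrt h\,\eps .
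\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{e:holder}. Let $f$ be a coordinate of $\bar e$, or let $f=JF$ with $F\in\cC$. By \eqref{e:spec}, Lemmas \ref{l:key} and \ref{l:bias}, and interpolation,
\begin{equation}\label{e:class}
\|f\|_{H^a(U)}+\|\nabla f\|_{H^a(U)}\leq\omega^{a-r}(\log u)^C\qquad(0\leq a\leq r).
\end{equation}
If a linear functional is bounded by $K$ on all such $f$, its value on a coordinate of $e$ is Gaussian, with mean and standard deviation at most $K$ in absolute value. The maximum of $\omega^C$ such variables is then $O_\prec(K)$.

By \eqref{e:GN}, $|\nabla f|\leq\omega\eps(\log u)^C$ on $U$. Together with the H\"older bound and a net of polynomial size, this controls $\sup_U|\nabla e|$.

For the last two claims, let $a=d/2+\iota$ with $\iota>0$ small, so that $1\leq a\leq r$. Regard $f$ as a function of $t$ with values in $\mathcal H=H^a(B(0,R+2))\subset L^\infty$. Apply the one-dimensional Sobolev inequality on intervals of length $1/\omega$ containing the times $t_{ij}$. These intervals have bounded overlap, because $h\geq1/\omega$. Thus
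\[
\sum_{i,j}|f(z_{ij})|^2\leq C\Big(\omega\|f\|^2_{L^2(0,S;\mathcal H)}+\omega^{-1}\|\partial_tf\|^2_{L^2(0,S;\mathcal H)}\Big)\leq\omega^{2\iota}\eps^2(\log u)^C,
\]
where we used \eqref{e:class} with indices $a-1$ and $a$. This bounds each $|f(z_{ij})|$. Cauchy--Schwarz over the $O(1/h)$ terms bounds the partial sums.
\end{proof}

\begin{lemma}\label{l:ratio}
There are $c>0$ and a deterministic function $D$ with the following property. With probability tending to $1$, uniformly in $y\in B(0,1)$, the endpoint $\widetilde Y_{S/h}$ has $y$ as its only preimage under the sampler, and
\[
\Big|\log\frac{\widetilde\varrho_S}{\varrho_S}(\widetilde Y_{S/h})-D(y)+W_h(y)\Big|\leq\omega^{-c}\sigma .
\]
\end{lemma}

\begin{proof}
We may assume $\sup_U|\nabla e|\leq1$, so that $\widehat V$ is $C$-Lipschitz in $x$ on $U$. Put $\Delta_i=\widetilde Y_i-Y_i$ and $\eps'=\max_{i,j}|e(z_{ij})|$. As long as the stages remain in $B(0,R)$, induction over the stages of \eqref{e:RK} gives $|\widetilde Y_{ij}-Y_{ij}|\leq C(|\Delta_i|+h\eps')$. Hence
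\[
\Delta_k=h\sum_{i<k}\sum_jb_je(z_{ij})+O\Big(h\eps'+h\sum_{i<k}|\Delta_i|\Big).
\]
By Lemma \ref{l:apriori} and the discrete Gr\"onwall inequality, the iterates and stages do remain in $B(0,R)$, and
\begin{equation}\label{e:disp}
\max_i|\Delta_i|+\max_{i,j}|\widetilde Y_{ij}-Y_{ij}|\prec\sqrt h\,\eps .
\end{equation}

Let $\widetilde\Psi_i$ and $\Psi_i$ be the one-step maps for $\widehat V$ and $V$. Since $\|F^u\|_{L^\infty}\prec1$ and $h\leq\omega^{-\zeta}$, we may assume that $|\widetilde\Psi_i(x)-x|\leq o(1)(1+|x|)$ on all of $\R^d$. Every preimage of a point of $B(0,R)$ therefore lies in $B(0,R+1)$. On this ball $\nabla\widetilde\Psi_i=I+O(h)$, so $\widetilde\Psi_i$ is injective there. By backward induction, $y$ is the only preimage of its endpoint. The change of variables formula gives
\begin{equation}\label{e:logratio}
\log\frac{\widetilde\varrho_S}{\varrho_S}(\widetilde Y_{S/h})=\log\varrho_0(y)-\log\varrho_S(\widetilde Y_{S/h})-\sum_i\log\det\nabla\widetilde\Psi_i(\widetilde Y_i).
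\end{equation}
Let $D(y)$ be the right side computed with $\Psi_i$ and $Y_i$.

The matrix $\nabla\widetilde\Psi_i(\widetilde Y_i)$ is a fixed polynomial in the matrices $h\nabla\widehat V(t_{ij},\widetilde Y_{ij})$, with constant term $I$ and linear coefficients $b_j$. The same polynomial gives $\nabla\Psi_i(Y_i)$. Therefore, with $Z_{ij}=\nabla\widehat V(t_{ij},\widetilde Y_{ij})-\nabla V(z_{ij})$,
\[
\log\det\nabla\widetilde\Psi_i(\widetilde Y_i)-\log\det\nabla\Psi_i(Y_i)=h\sum_jb_j\operatorname{tr}Z_{ij}+O\big(h^2\max_j|Z_{ij}|\big).
\]
For $\vartheta\leq1$ with $\vartheta<m-1/2$, Lemma \ref{l:apriori} and \eqref{e:disp} give $\max_{i,j}|Z_{ij}-\nabla e(z_{ij})|\prec(\sqrt h\,\eps)^\vartheta$. Summing over $i$, we see that \eqref{e:logratio} equals
\[
D(y)-W_h(y)+O_\prec\big((\sqrt h\,\eps)^\vartheta+h\omega\eps\big).
\]
Now $h\omega\eps\leq\omega^{-\zeta/2}\sigma$. If $m\geq2$, take $\vartheta=1$ and use $\sqrt h\,\eps=\sigma/\omega$. If $m=1$, then $(\sqrt h\,\eps)^{1/2}=(h\omega)^{-1/4}\sigma\leq\omega^{-\zeta/4}\sigma$, and it suffices to take $\vartheta$ close to $1/2$.
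\end{proof}

\begin{lemma}\label{l:Wh}
Uniformly in $y\in B(0,1)$, the standard deviation of $W_h(y)$ is at least $c\sigma$.
\end{lemma}

\begin{proof}
Let $\cL(F)=h\sum_{i,j}b_j\partial_1JF(z_{ij})$ and $N=\Lambda\omega$. Join two points $z_{ij}$ when their distance is at most $4/N$, and call the connected components clusters. A time interval of length $h/2$ meets at most two steps, and $hN\to\infty$. Each cluster therefore has $O(1)$ points and diameter $O(1/N)$.

Let $\chi$ be a smooth cutoff supported in the unit ball of $\R^n$ and equal to $1$ near $0$. For each cluster $P$, let $x_1^P$ be the first spatial coordinate of one of its points. Define $\phi$ by
\[
J\phi=N\sum_P(x_1-x_1^P)\Big[1-\prod_{z\in P}\big(1-\chi(N(\cdot-z))\big)\Big].
\]
The summands have disjoint supports, and $\partial_1J\phi=N$ at every $z_{ij}$. Since $\sum_jb_j=1$, we have
\[
\cL(\phi)=SN,\qquad\|\phi\|_a\leq Ch^{-1/2}N^{a-n/2}\quad(0\leq a\leq2r).
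\]
Let $f=JQJ\phi$. Apply the scaled Sobolev inequality on cubes of side $1/\omega$ in $\overline U$ containing the points $z_{ij}$. These cubes have bounded overlap, and $2r$ is an integer larger than $1+n/2$. With \eqref{e:Q}, this gives
\[
\sum_{i,j}|\nabla f(z_{ij})|^2\leq C\omega^{n+2}\big(\|f\|_{L^2(U)}^2+\omega^{-4r}\|f\|_{H^{2r}(U)}^2\big)\leq C\omega^{n+2}h^{-1}N^{-n}.
\]
By Cauchy--Schwarz, $|\cL(QJ\phi)|\leq C\Lambda^{-1-n/2}N$. Thus $\cL(e^{-uA}\phi)\geq SN/2$ for a large constant $\Lambda$. By Lemma \ref{l:gauss} and the independence of the coordinates, the standard deviation is at least
\[
cN/\|\phi\|_{r+1}\geq c\sqrt h\,\omega^{n/2-r}=c\sigma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:discrete}]
Fix a small $\lambda>0$. Call $y\in B(0,1)$ good if the conclusion of Lemma \ref{l:ratio} holds at $y$ and the logarithm in \eqref{e:logratio} has absolute value at least $\lambda\sigma$. By Lemmas \ref{l:ratio} and \ref{l:Wh}, each $y$ fails to be good with probability at most $C\lambda+o(1)$, whatever the value of $D(y)$. By Markov's inequality, with probability at least $1-C\lambda-o(1)$ the good points fill half the volume of $B(0,1)$. On this event, changing variables on the good set gives
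\[
\TV(\varrho_S,\widetilde\varrho_S)\geq\int_{\text{good}}\Big|1-\frac{\varrho_S}{\widetilde\varrho_S}\big(\widetilde Y_{S/h}(y)\big)\Big|\varrho_0(y)\de y\geq c\lambda\sigma .
\]
Since $\sigma=\sqrt h\,\omega\eps$ and $\delta\asymp_\PP\eps$ by Theorem \ref{t:main}, the theorem follows.
\end{proof}

\end{document}
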